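\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Exact Relaxation of State-Linear Hahn Quantum Control Problems\\
via a Kadison--Singer Theorem for Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hahn quantum control systems that are linear in the state and have an arbitrary compact control set, on an interval containing the fixed point of the calculus. We assume a Gramian condition, which says that one step carries at most a fraction $\delta$ of the available control action. If $\delta$ is below an absolute constant, the time lattice splits into a number of classes of order $1/\delta$, with the following property: every relaxed control that takes prescribed values on one class has exactly the same endpoint as some ordinary control. For costs depending on time and control, and for endpoints deep enough in the relaxed reachable set, this gives a relaxation gap of order $\delta$ and a maximum principle with integral error of order $\delta$. The constants depend neither on the dimension nor on the control set, and the orders in $\delta$ are optimal. The main tool is a Kadison--Singer theorem in which one choice of signs balances all the tails of a series, each relative to its own size.
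\end{abstract}

% ---------------------------------------------------

\section{Introduction}

Hahn's operator $D_{q,\omega}$ replaces the derivative by the difference quotient between $t$ and $qt+\omega$ \cite{Hahn}. Its calculus of variations was founded by Malinowska and Torres \cite{MT}, who proposed it as a link between discrete and continuous models, and it has grown in several directions --- see, e.g., \cite{higher,transv}. The sufficient conditions of \cite{MT} rest on convexity or on special symmetries. Example~3.4 of that paper points out the lack of necessary conditions when the values of the controls are constrained.

In continuous time, systems that are linear in the state need no convexity. By the theorems of Lyapunov \cite{Lyapunov} and Neustadt \cite{Neustadt}, every endpoint and cost of a relaxed control is attained by an ordinary one. This depends on the absence of atoms, whereas the Jackson--N\"orlund measure is purely atomic. The usual substitutes are approximate: the Shapley--Folkman theorem and the related duality estimates \cite{Starr,AE}, the Lyapunov theorem of Akemann and Weaver \cite{AW}, and the approximate maximum principle \cite{MS}. For a finite control set, they do not tell whether a given point is reached. Exact results go back to Kakeya \cite{Kakeya} in dimension one. In $\R^n$, the closest ones known to us concern the sums $\sum_k\pm M^kv$ \cite{Gunturk,HS}. Hare and Sidorov \cite{HS} proved that, for a contraction $M$ with cyclic vector $v$, these sums cover an open set when $|\det M|\ge 2^{-1/n}$.

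Here we prove an exact relaxation theorem for state-linear Hahn systems with arbitrary compact control sets and with bounded coefficients that need no regularity in time. We assume that the interval contains the fixed point of $t\mapsto qt+\omega$, and that the Gramian condition of Definition~\ref{def:G} holds with a small parameter $\delta$. It is then enough to give up the freedom of a relaxed control on a fraction $O(\delta)$ of the time interval. On the rest of the interval the relaxed control is arbitrary, and its endpoint is still attained exactly by an ordinary control.

The paper is organized in the following way. Sect.~\ref{sec:prel} fixes the setting and quotes the only deep theorem that we use without proof. Sect.~\ref{sec:main} opens with three lemmas on convex sets, which build on the recent solution of the Koml\'os problem \cite{GFL,KL}. The main results are the Kadison--Singer theorem for tails (Theorem~\ref{thm:tails} in Sect.~\ref{ssec:KS}), the relaxation theorem (Theorem~\ref{thm:relax} in Sect.~\ref{ssec:relax}), and its consequences for problems with a fixed endpoint (Theorem~\ref{thm:opt} in Sect.~\ref{ssec:opt}). The examples of Sect.~\ref{ssec:ex} show that the orders in $\delta$ cannot be improved. In Sect.~\ref{ssec:aut} we verify the Gramian condition, with $\delta=O(1-q)$, for all autonomous state-linear systems. Sect.~\ref{sec:conc} lists what remains open.

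% ---------------------------------------------------

\section{Preliminaries}
\label{sec:prel}

Fix $q\in\,]0,1[$ and $\omega\ge0$, and write $\sigma(t):=qt+\omega$ and $\omega_0:=\omega/(1-q)$. We always assume that $a<b$ and $a\le\omega_0\le b$. The set
\[
\T:=\{\sigma^j(a),\sigma^j(b): j\in\mathbb{N}_0\}\setminus\{\omega_0\}
\]
is listed as $t_0,t_1,\ldots$ in order of nonincreasing distance to $\omega_0$. Put $\mu(t):=(1-q)|t-\omega_0|$. For $t\in\T$ and bounded $y$, Hahn's operator and the Jackson--N\"orlund integral \cite{MT,Annaby} are
\[
D_{q,\omega}y(t)=\frac{y(\sigma(t))-y(t)}{\sigma(t)-t},
\qquad
\int_a^b y(t)\,d_{q,\omega}t=\sum_{t\in\T}\mu(t)y(t).
\]

We consider the control system and the cost
\begin{gather}
\label{sys}
D_{q,\omega}y(t)=A(t)y(qt+\omega)+g(t,u(t)),\quad u(t)\in U,\quad t\in\T,\qquad y(a)=\alpha\in\R^n,\\
\label{cost}
\mathcal{L}[u]=\int_a^b f(t,u(t))\,d_{q,\omega}t .
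\end{gather}
Here $U$ is a nonempty compact metric space. The functions $A$, $g$, and $f$ are bounded, $g$ and $f$ are continuous in $u$, and $I+(t-\sigma(t))A(t)$ is invertible for each $t\in\T$. Trajectories are defined on $\T\cup\{\omega_0\}$ and are continuous at $\omega_0$. Isoperimetric constraints on $u$ can be included as additional components of $y$.

Let $\Phi(\omega_0):=I$ and, with the factors ordered from left to right,
\[
\Phi(t):=\prod_{j\ge0}\bigl(I+(\sigma^j(t)-\sigma^{j+1}(t))A(\sigma^j(t))\bigr),\quad t\in\T.
\]
These matrices are invertible and tend to $I$ as $t\to\omega_0$. The equation in \eqref{sys} is equivalent to $D_{q,\omega}(\Phi^{-1}y)(t)=\Phi(t)^{-1}g(t,u(t))$. Hence each control has a unique trajectory, and
\begin{equation}
\label{endpoint}
y(b)=y_0+\int_a^b F(t,u(t))\,d_{q,\omega}t,\qquad F(t,u):=\Phi(b)\Phi(t)^{-1}g(t,u),
\end{equation}
where $y_0:=\Phi(b)\Phi(a)^{-1}\alpha$ and $F$ is bounded. The endpoint and the cost are continuous functions on the compact space $U^{\T}$ of controls.

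\begin{defin}
A \emph{relaxed control} $\nu$ assigns to each $t\in\T$ a probability measure $\nu_t$ on $U$. Its trajectory and cost are obtained by replacing $g(t,u(t))$ and $f(t,u(t))$ by the $\nu_t$-averages $g(t,\nu_t)$ and $f(t,\nu_t)$. We denote by $\mathcal{R}$ and $\mathcal{R}^*$ the sets of endpoints $y(b)$ of ordinary and of relaxed controls, respectively.
\end{defin}

With $V_k:=\mu(t_k)F(t_k,U)$ we have the Minkowski sums
\[
\mathcal{R}=y_0+\sum_{k\ge0}V_k,\qquad \mathcal{R}^*=y_0+\sum_{k\ge0}\conv V_k=\conv\mathcal{R}.
\]

For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. We use the following form, due to Kyng, Luh, and Song, of the solution of the Kadison--Singer problem by Marcus, Spielman, and Srivastava \cite{MSS}.

\begin{thm}[\cite{KLS}]
\label{thm:KLS}
For any $z_1,\ldots,z_N\in\R^d$ there are signs $\varepsilon_j\in\{-1,1\}$ such that, in the operator norm,
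\[
\Bigl\|\sum_j\varepsilon_jz_jz_j^T\Bigr\|\le4\,\Bigl\|\sum_j|z_j|^2z_jz_j^T\Bigr\|^{1/2}.
\]
\end{thm}

% ---------------------------------------------------

\section{Main Results}
\label{sec:main}

We first need a way to say that a convex set can absorb rounding errors. Below, $\partial_w$ is the derivative in the direction $w$, and a set $K$ is called symmetric iff $K=-K$.

\begin{defin}
Let $W$ be a positive definite matrix. A compact convex set $K\subset\R^n$ is \emph{$W$-thick} iff there are finitely many compact convex sets $K_j$ and nonzero Lipschitz functions $\phi_j\ge0$ on $\R^n$, with $\phi_j=0$ outside $K_j$, such that the masses $m_j:=\int\phi_j^2$ satisfy
\[
\sum_jm_j=1,\qquad \sum_jm_jK_j\subseteq K,
\]
and $\sum_j\int(\partial_w\phi_j)^2\le w^TW^{-1}w$ for all $w\in\R^n$.
\end{defin}

A $W$-thick set is nonempty, so it contains $0$ if it is symmetric. It is also $W'$-thick for every positive definite $W'\preceq W$. Rescaling one fixed function shows that the ball of radius $\gamma_n\|W\|^{1/2}$ is $W$-thick, where $\gamma_n$ depends only on $n$.

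The first lemma is a form of Stam's inequality for Fisher information \cite{Stam}.

\begin{lem}
\label{lem:stam}
If $K$ is $W$-thick and $v\in\R^n$, then $K+[-1,1]v$ is $(W+\frac13vv^T)$-thick.
\end{lem}

\begin{proof}
Let $\chi(s):=\sqrt{3/2}\,\max\{1-|s|,0\}$. Then $\int\chi^2=1$, $\int(\chi')^2=3$, and $\int\chi\chi'=0$. Define
\[
\tilde\phi_j(x):=\bigl\|\phi_j(x-sv)\chi(s)\bigr\|_{L^2(ds)} .
\]
This function is Lipschitz, has mass $m_j$, and vanishes outside $K_j+[-1,1]v$. For real $h$ and $\theta$, a shift of $s$ gives
\[
\tilde\phi_j(x+hw)=\bigl\|\phi_j(x-sv+h(w-\theta v))\,\chi(s+h\theta)\bigr\|_{L^2(ds)} .
\]
We subtract $\tilde\phi_j(x)$, use the triangle inequality in $L^2(ds)$, square, integrate in $x$, divide by $h^2$, and let $h\to0$. The result is
\[
\sum_j\int(\partial_w\tilde\phi_j)^2
\le\sum_j\iint\bigl(\chi(s)\,\partial_{w-\theta v}\phi_j(x)+\theta\chi'(s)\phi_j(x)\bigr)^2dx\,ds
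\le(w-\theta v)^TW^{-1}(w-\theta v)+3\theta^2 .
\]
The minimum of the right-hand side over $\theta$ is
\[
w^TW^{-1}w-\frac{(v^TW^{-1}w)^2}{3+v^TW^{-1}v}=w^T\bigl(W+\tfrac13vv^T\bigr)^{-1}w . \qedhere
\]
\end{proof}

Banaszczyk's transform \cite{Ban} of a compact convex set $K$ is
\[
\mathcal{T}_vK:=\bigl((K-v)\cap(K+v)\bigr)+[-2,2]v .
\]
It is compact and convex, and it is symmetric if $K$ is. If $z\pm v\in K$ and $0\le s\le2$, then $z\pm(s-1)v\in K$. Therefore,
\begin{equation}
\label{union}
\mathcal{T}_vK\subseteq K+\{-v,v\}.
\end{equation}
Guo, Fang, and Lu \cite{GFL} discovered that this transform preserves the property of carrying a density that varies slowly in every direction; see \cite{AS} for a version with quadratic energy. We use the splitting argument of Karingula and Lovett \cite{KL}, and leave enough room for Lemma~\ref{lem:stam} to produce a gain.

\begin{lem}
\label{lem:gain}
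If $K$ is $W$-thick and $vv^T\preceq W/625$, then $\mathcal{T}_vK$ is $(W+\frac1{12}vv^T)$-thick.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:stam} with the vector $v/2$, it is enough to show that
\[
K':=\bigl((K-v)\cap(K+v)\bigr)+[-\tfrac32,\tfrac32]v
\]
is $W$-thick. Put $e:=\frac52v$ and $\phi_j^\pm(x):=2^{-1/2}\phi_j(x\pm e)$. Replace $(\phi_j,K_j)$ by the two pairs
\[
\bigl(\min\{\phi_j^+,\phi_j^-\},\ (K_j-e)\cap(K_j+e)\bigr),
\qquad
\bigl(\max\{\phi_j^+,\phi_j^-\},\ K_j+[-1,1]e\bigr),
\]
and discard any pair whose function is zero. The new masses $m_j'$ and $m_j''$ add up to $m_j$. At almost every point, the gradients of the minimum and the maximum are those of $\phi_j^+$ and $\phi_j^-$ in some order. So the sum of the integrals of the squared $w$-derivatives is unchanged, for every $w$.

Let $m':=\sum_jm_j'$. Since $v^TW^{-1}v\le1/625$, the Cauchy--Schwarz inequality gives
\[
1-2m'=\sum_j\int\bigl|(\phi_j^+)^2-(\phi_j^-)^2\bigr|
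\le\sqrt2\,\Bigl(\sum_j\|\phi_j^+-\phi_j^-\|_{L^2}^2\Bigr)^{1/2}
\le\Bigl(\sum_j\int(\partial_{5v}\phi_j)^2\Bigr)^{1/2}\le\frac15 .
\]
Thus $m'\ge2/5$. A point in the weighted sum of the new sets has the form $z+se$, where $|s|\le1-m'\le3/5$ and
\[
z=\sum_j(m_j'x_j'+m_j''x_j''),\qquad x_j'+[-1,1]e\subseteq K_j,\quad x_j''\in K_j .
\]
By convexity, $z+[-m',m']e\subseteq\sum_jm_jK_j\subseteq K$. Hence $z\pm v\in K$, and $z+se\in K'$.
\end{proof}

The dyadic rounding of Lov\'asz, Spencer, and Vesztergombi \cite{LSV} passes from signs to arbitrary sets. In the next lemma the last coordinate represents the cost.

\begin{lem}
\label{lem:round}
Let $K$ be symmetric and $W$-thick, and let $X_1,\ldots,X_N\subset\R^n\times\R$ be nonempty compact sets. Assume that $(x-x')(x-x')^T\preceq W/625$ whenever $x$ and $x'$ are the $\R^n$-components of two points of the same $X_k$. Then
\[
\sum_k\conv X_k\subseteq\sum_kX_k+\hat K,\qquad \hat K:=K\times[0,+\infty[ .
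\]
\end{lem}

\begin{proof}
For $s\in\mathbb{N}_0$ let $Y_s:=\sum_k2^{-s}(X_k+\cdots+X_k)$, with $2^s$ copies of each $X_k$. If $s\ge1$, a point of $Y_s$ can be written as $P=2^{-s}\sum_i(P_i+P_i')$, where $P_i$ and $P_i'$ belong to the same $X_k$ and there are $2^{s-1}$ pairs for each $k$. Let $w_i$ be the $\R^n$-component of $P_i-P_i'$.

Apply the transforms $\mathcal{T}_{w_i}$ to $K$, one after another. By Lemma~\ref{lem:gain}, the resulting symmetric set is $W$-thick, so it contains $0$. By \eqref{union}, there are signs with $\sum_i\varepsilon_iw_i\in K$. After reversing all the signs if necessary, $Q:=\sum_i\varepsilon_i(P_i-P_i')$ belongs to $\hat K$. Moreover, $P-2^{-s}Q\in Y_{s-1}$. Therefore $Y_s\subseteq Y_{s-1}+2^{-s}\hat K$.

As $\hat K$ is convex and contains $0$, it follows that $Y_s\subseteq Y_0+\hat K$ for all $s$. The set $Y_0+\hat K$ is closed, and the union of the $Y_s$ is dense in $\sum_k\conv X_k$.
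\end{proof}

% ---------------------------------------------------

\subsection{A Kadison--Singer Theorem for Tails}
\label{ssec:KS}

Theorem~\ref{thm:KLS} divides one Gramian into two nearly equal halves. We must divide infinitely many Gramians at once. They tend to zero at different rates in different directions, so the error has to be small relative to each of them.

\begin{thm}[Simultaneous balancing of all tails]
\label{thm:tails}
Let $v_0,v_1,\ldots\in\R^n$ be square summable, and put $G_k:=\sum_{j\ge k}v_jv_j^T$. Suppose that $0<\delta<1$ and
\begin{equation}
\label{G1}
v_kv_k^T\preceq\delta G_k\quad\text{for all }k\in\mathbb{N}_0 .
\end{equation}
Then there are signs $\varepsilon_j$ such that
\[
-27\delta^{1/6}G_k\preceq\sum_{j\ge k}\varepsilon_jv_jv_j^T\preceq27\delta^{1/6}G_k
\quad\text{for all }k\in\mathbb{N}_0 .
\]
\end{thm}

\begin{proof}
\emph{Step 1: one isometry for all the tails.} Let $e_0,e_1,\ldots$ be the standard basis of the real space $\ell^2(\mathbb{N}_0)$, and let $E_k$ be the closed span of the $e_j$ with $j\ge k$. Define the finite-dimensional spaces
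\[
\mathcal{H}_k:=\Bigl\{\sum_{j\ge k}\langle\xi,v_j\rangle e_j:\ \xi\in\R^n\Bigr\}\subseteq E_k,
\]
and let $\Pi_k$ be the orthogonal projection onto $\mathcal{H}_k$. Condition \eqref{G1} says that $|\Pi_ke_k|^2\le\delta$. Hence
\[
\psi_k:=\frac{e_k-\Pi_ke_k}{|e_k-\Pi_ke_k|}
\]
is a unit vector of $E_k$, orthogonal to $\mathcal{H}_k$, and $\langle\psi_k,e_k\rangle\ge\sqrt{1-\delta}\ge1-\delta$.

For $j\ge k$, the projection of $\mathcal{H}_k$ onto $E_j$ is $\mathcal{H}_j$. So $\psi_j\perp\mathcal{H}_k$. If $j>k$, then also $\psi_j\perp e_k$, and therefore $\psi_j\perp\psi_k$. Thus $\Psi e_j:=\psi_j$ defines a linear isometry of $\ell^2(\mathbb{N}_0)$, and $\Psi E_k\subseteq E_k\cap\mathcal{H}_k^\perp$ for every $k$. Consequently,
\begin{equation}
\label{wander}
h,\ \Psi h,\ \Psi^2h,\ \ldots\ \text{ are pairwise orthogonal for every $k$ and every }h\in\mathcal{H}_k .
\end{equation}

\emph{Step 2: choice of the signs.} Let $z_j:=\frac12(I-\Psi^*)e_j$. Then
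\[
|z_j|^2\le\tfrac14\bigl(2-2\langle\psi_j,e_j\rangle\bigr)\le\frac\delta2,
\qquad
\sum_j\langle z_j,x\rangle^2=\tfrac14|(I-\Psi)x|^2\le|x|^2
\]
for all $x\in\ell^2(\mathbb{N}_0)$. Theorem~\ref{thm:KLS}, applied in the span of $z_0,\ldots,z_N$, gives signs with
\[
\Bigl|\sum_{j\le N}\varepsilon_j\langle z_j,x\rangle^2\Bigr|\le4\sqrt{\delta/2}\,|x|^2\le3\sqrt\delta\,|x|^2 .
\]
Along a subsequence of $N$ each sign is eventually constant. By dominated convergence, the limiting signs satisfy the same estimate for the infinite sum. If $\Delta$ is the diagonal operator with these entries, then
\begin{equation}
\label{bal}
\bigl|\langle(I-\Psi)x,\Delta(I-\Psi)x\rangle\bigr|\le12\sqrt\delta\,|x|^2\quad\text{for all }x\in\ell^2(\mathbb{N}_0).
\end{equation}

\emph{Step 3: return to the tails.} Let $h\in\mathcal{H}_k$ be a unit vector. For $L\in\mathbb{N}$ put
\[
x:=\sum_{i=0}^{L-1}\Bigl(1-\frac iL\Bigr)\Psi^ih,\qquad h':=\frac1L\sum_{i=1}^L\Psi^ih .
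\]
Then $(I-\Psi)x=h-h'$. By \eqref{wander}, $|x|^2\le L$ and $|h'|^2=1/L$. It follows from \eqref{bal} that
\[
|\langle h,\Delta h\rangle|\le12\sqrt\delta\,L+2|h'|+|h'|^2\le12\sqrt\delta\,L+3L^{-1/2}.
\]
For $L=\lceil\delta^{-1/3}\rceil\le2\delta^{-1/3}$, this is at most $27\delta^{1/6}$. By homogeneity,
\[
\Bigl|\sum_{j\ge k}\varepsilon_j\langle\xi,v_j\rangle^2\Bigr|\le27\delta^{1/6}\sum_{j\ge k}\langle\xi,v_j\rangle^2
\]
for all $k$ and $\xi$, as asserted.
\end{proof}

\begin{rem}
Triangular isometries such as $\Psi$ are the time-varying analogue of multiplication by a Blaschke product, and are familiar in systems theory \cite{DV}. Property \eqref{wander} is what lets a single application of Theorem~\ref{thm:KLS} control every tail.
\end{rem}

We now halve repeatedly, as Nitzan, Olevskii, and Ulanovskii \cite{NOU} did for a single Gramian. For $S\subseteq\mathbb{N}_0$ write $G_k^S:=\sum_{j\in S,\,j\ge k}v_jv_j^T$. From now on, $c:=10^{-17}$.

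\begin{lem}
\label{lem:part}
Under the assumptions of Theorem~\ref{thm:tails}, let $r$ be a power of two with $r\delta\le c$. Then $\mathbb{N}_0$ has a partition into $r$ classes such that $G_k^S\succeq G_k/(2r)$ for every class $S$ and every $k$.
\end{lem}

\begin{proof}
Write $r=2^L$ and $\theta_s:=27(2^{s+1}\delta)^{1/6}$. Then
\[
\theta_0+\cdots+\theta_{L-1}\le\frac{27\,c^{1/6}}{1-2^{-1/6}}<\frac12 .
\]
We construct, for $s=0,\ldots,L$, a partition into $2^s$ classes $S$ with
\[
G_k^S\succeq2^{-s}(1-\theta_0-\cdots-\theta_{s-1})G_k\quad\text{for all }k .
\]
For $s=0$ take $S=\mathbb{N}_0$. If $S$ is a class at level $s<L$, the sequence equal to $v_k$ on $S$ and to $0$ elsewhere satisfies \eqref{G1} with $2^{s+1}\delta$ in place of $\delta$. The signs given by Theorem~\ref{thm:tails} divide $S$ into two sets $S^\pm$ with $G_k^{S^\pm}\succeq\frac12(1-\theta_s)G_k^S$ for all $k$. This completes the induction.
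\end{proof}

% ---------------------------------------------------

\subsection{The Hahn Quantum Relaxation Theorem}
\label{ssec:relax}

Given two ordinary controls $u^+$ and $u^-$, put
\[
v_k:=\tfrac12\mu(t_k)\bigl(F(t_k,u^+(t_k))-F(t_k,u^-(t_k))\bigr),
\qquad G_k:=\sum_{j\ge k}v_jv_j^T .
\]
Thus $G_k$ is the controllability Gramian for switching between $u^+$ and $u^-$ at the times $t_k,t_{k+1},\ldots$. We denote by $\bar\nu$ the relaxed control that gives probability $1/2$ to each of $u^+(t)$ and $u^-(t)$, and by $\bar y$ its endpoint.

\begin{defin}
\label{def:G}
System \eqref{sys} satisfies the \emph{Gramian condition} with parameter $\delta>0$ iff there are controls $u^\pm$ such that \eqref{G1} holds and
\begin{equation}
\label{G2}
(x-x')(x-x')^T\preceq4\delta G_0\quad\text{for all }k\in\mathbb{N}_0\text{ and }x,x'\in V_k .
\end{equation}
\end{defin}

If $U$ has two points and $u^\pm$ are the two constant controls, then \eqref{G2} follows from \eqref{G1}. We identify a subset of $\T$ with its set of indices.

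\begin{thm}[Exact relaxation]
\label{thm:relax}
Let \eqref{sys} satisfy the Gramian condition with parameter $\delta$, and let $r$ be a power of two with $r\delta\le c$. Then there is a partition $\T=S_1\cup\cdots\cup S_r$ with the following properties.
\begin{itemize}
\item[(a)] For every $i$ and every relaxed control $\nu$ that equals $\bar\nu$ on $S_i$, there is an ordinary control $u$ with the same endpoint as $\nu$ and with
\[
\sum_{t\notin S_i}\mu(t)f(t,u(t))\le\sum_{t\notin S_i}\mu(t)f(t,\nu_t).
\]
\item[(b)] The endpoints of these relaxed controls form compact convex sets $C_i\subseteq\mathcal{R}$, and
\[
\frac1r(C_1+\cdots+C_r)=\Bigl(1-\frac1r\Bigr)\conv\mathcal{R}+\frac1r\,\bar y .
\]
If $r\ge2$, each $C_i$ has the same dimension as $\conv\mathcal{R}$.
\end{itemize}
\end{thm}

\begin{proof}
Take the partition of Lemma~\ref{lem:part}, and fix a class $S=S_i$. Let $\lambda:=2r\delta\le2c$. For $k\in S$ we have $v_kv_k^T\preceq\lambda G_k^S$, and hence $v_kv_k^T\preceq2\lambda G_{k+1}^S$. Fix $N\in\mathbb{N}$ and define
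\[
W_k:=\frac1{12}G_k^S+\frac1NI .
\]
Since $48\lambda\le1/625$, the preceding estimate and \eqref{G2} give
\begin{equation}
\label{small}
v_kv_k^T\preceq\frac{W_{k+1}}{625}\quad(k\in S),
\qquad
(x-x')(x-x')^T\preceq\frac{W_0}{625}\quad(k\in\mathbb{N}_0,\ x,x'\in V_k).
\end{equation}

Let $K_N$ be the ball with center $0$ and radius $\gamma_n\|W_N\|^{1/2}$. For $k=N-1,\ldots,0$, put $K_k:=\mathcal{T}_{v_k}K_{k+1}$ if $k\in S$, and $K_k:=K_{k+1}$ otherwise. By \eqref{small} and Lemma~\ref{lem:gain}, each $K_k$ is symmetric and $W_k$-thick. By \eqref{union},
\begin{equation}
\label{K0}
K_0\subseteq K_N+\sum_{k\in S,\,k<N}\{-v_k,v_k\}.
\end{equation}

Write $\zeta_k:=\mu(t_k)F(t_k,\nu_{t_k})$. Apply Lemma~\ref{lem:round} to $K_0$ and the sets
\[
X_k:=\{\mu(t_k)(F(t_k,u),f(t_k,u)):u\in U\},\qquad k\notin S,\ k<N .
\]
We obtain values $u_k\in U$ such that
\[
\sum_{k\notin S,\,k<N}\bigl(\zeta_k-\mu(t_k)F(t_k,u_k)\bigr)\in K_0,
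\qquad
\sum_{k\notin S,\,k<N}\mu(t_k)\bigl(f(t_k,\nu_{t_k})-f(t_k,u_k)\bigr)\ge0 .
\]
By \eqref{K0}, the first sum lies in $K_N+\sum_{k\in S,\,k<N}\varepsilon_kv_k$ for some signs $\varepsilon_k$. For $k\in S$ with $k<N$, choose $u_k:=u^\pm(t_k)$ according to the sign $\varepsilon_k$. As $\nu=\bar\nu$ on $S$, we have $\mu(t_k)F(t_k,u_k)=\zeta_k+\varepsilon_kv_k$. Therefore,
\[
\sum_{k<N}\bigl(\zeta_k-\mu(t_k)F(t_k,u_k)\bigr)\in K_N .
\]
Extend these values arbitrarily to a control $u^N$. The radius of $K_N$ tends to zero as $N\to\infty$, and so does $\sum_{k\ge N}\mu(t_k)$. Any limit point $u$ of $(u^N)$ in $U^{\T}$ thus satisfies (a).

For (b), note that $C_i$ is obtained from $y_0+\sum_k\conv V_k$ by replacing $\conv V_k$ with the point $\mu(t_k)F(t_k,\bar\nu_{t_k})$ for each $k\in S_i$. Every $k$ is replaced for exactly one $i$, which proves the formula. If $j\ne i$, then $C_i$ contains a translate of $\sum_{k\in S_j}[-1,1]v_k$. Since $G_0^{S_j}\succeq G_0/(2r)$, this set spans the range of $G_0$. By \eqref{G2}, that range contains $\mathcal{R}-\mathcal{R}$.
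\end{proof}

\begin{rem}
At least one class has Jackson--N\"orlund measure at most $(b-a)/r$. By (b), $\mathcal{R}$ contains a convex set whose mean width is at least $1-1/r$ times that of $\conv\mathcal{R}$. If $\delta\le c$, one can take $1/r<2\delta/c$, whatever $n$ and $U$ are.
\end{rem}

% ---------------------------------------------------

\subsection{The Hahn Quantum Problem with a Fixed Endpoint}
\label{ssec:opt}

We now minimize \eqref{cost} subject to \eqref{sys} and $y(b)=\beta$. Let $\mathcal{V}(\beta)$ be the infimum over ordinary controls, and $\mathcal{V}^*(\beta)$ the infimum over relaxed controls. The function $\mathcal{V}^*$ is convex. Fix any norm on $\R^n$, and put
\[
\Lambda:=\int_a^b\diam F(t,U)\,d_{q,\omega}t,
\qquad
\Lambda_0:=\int_a^b\diam f(t,U)\,d_{q,\omega}t .
\]

\begin{thm}[Reachability, relaxation gap, and maximum principle]
\label{thm:opt}
Let \eqref{sys} satisfy the Gramian condition with parameter $\delta\le c$, and put $C:=8/c$. Suppose that $\mathcal{R}^*$ contains the closed ball with center $\beta$ and radius $\rho>0$, where $\rho\ge C\delta\Lambda$. Then:
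\begin{itemize}
\item[(a)] $\beta\in\mathcal{R}$, and an optimal ordinary control exists;
\item[(b)] $0\le\mathcal{V}(\beta)-\mathcal{V}^*(\beta)\le C\delta\Lambda\Lambda_0/\rho$;
\item[(c)] there is a solution $p$ of $D_{q,\omega}p(t)=-A(t)^Tp(t)$, continuous at $\omega_0$, such that every optimal ordinary control $\tilde u$ satisfies
\[
\int_a^b\Bigl(\max_{u\in U}H(t,u)-H(t,\tilde u(t))\Bigr)d_{q,\omega}t\le\frac{C\delta\Lambda\Lambda_0}{\rho},
\]
where $H(t,u):=\langle p(t),g(t,u)\rangle-f(t,u)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $r$ be the largest power of two with $r\delta\le c$, so that $4/r\le C\delta$. Take the partition of Theorem~\ref{thm:relax}. Denote by $\Lambda(S)$ and $\Lambda_0(S)$ the contributions of a class $S$ to $\Lambda$ and $\Lambda_0$. Note that $2\rho\le\diam\mathcal{R}^*\le\Lambda$. We average $\Lambda(S)/\Lambda+\Lambda_0(S)/\Lambda_0$ over the classes, omitting the second term if $\Lambda_0=0$. This gives a class $S$ with
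\[
\Lambda(S)\le2\Lambda/r,\qquad\Lambda_0(S)\le2\Lambda_0/r .
\]
Put $\theta:=2\Lambda/(r\rho)\le1$. Any two relaxed costs differ by at most $\Lambda_0$. Writing $\beta+x=(1-\theta)\beta+\theta(\beta+x/\theta)$, we obtain by convexity
\begin{equation}
\label{lip}
\mathcal{V}^*(\beta+x)\le\mathcal{V}^*(\beta)+\theta\Lambda_0\quad\text{whenever }\|x\|\le\theta\rho=2\Lambda/r .
\end{equation}

Let $E\subset\R^{n+1}$ be the set of pairs $(y(b),s)$, where $y$ is the trajectory of a relaxed control that equals $\bar\nu$ on $S$ and has cost at most $s$. Let $Z$ be the set of changes in endpoint and cost produced by replacing $\bar\nu$ on $S$ with another relaxed control. Then $E$ is closed and convex, $Z$ is compact and convex, and $E+Z$ is the epigraph of $\mathcal{V}^*$. Every $(x,s)\in Z$ satisfies $\|x\|\le\Lambda(S)$ and $|s|\le\Lambda_0(S)$. By \eqref{lip}, the point
\[
P:=\bigl(\beta,\ \mathcal{V}^*(\beta)+\theta\Lambda_0+\Lambda_0(S)\bigr)
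\]
satisfies $P+Z\subseteq E+Z$. Comparing support functions, we conclude that $P\in E$.

Theorem~\ref{thm:relax}(a) now gives an ordinary control $u$ with endpoint $\beta$. In passing to $u$, the cost outside $S$ does not increase, and the cost on $S$ increases by at most $\Lambda_0(S)$. Hence,
\[
\mathcal{L}[u]-\mathcal{V}^*(\beta)\le\theta\Lambda_0+2\Lambda_0(S)
\le\frac{2\Lambda_0}r\Bigl(\frac\Lambda\rho+2\Bigr)\le\frac{4\Lambda\Lambda_0}{r\rho}.
\]
Together with the compactness of $U^{\T}$, this proves (a) and (b).

Since $\beta$ is interior to $\mathcal{R}^*$, the function $\mathcal{V}^*$ has a subgradient $\eta$ at $\beta$. Define $p(t):=(\Phi(b)\Phi(t)^{-1})^T\eta$. Then $p(\sigma(t))=(I+(t-\sigma(t))A(t)^T)p(t)$, which is the adjoint equation. We maximize $\langle\eta,y(b)\rangle-\mathcal{L}$ over all relaxed controls. By \eqref{endpoint} and the choice of $\eta$,
\[
\langle\eta,y_0\rangle+\int_a^b\max_{u\in U}H(t,u)\,d_{q,\omega}t=\langle\eta,\beta\rangle-\mathcal{V}^*(\beta).
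\]
For an optimal ordinary control,
\[
\langle\eta,y_0\rangle+\int_a^bH(t,\tilde u(t))\,d_{q,\omega}t=\langle\eta,\beta\rangle-\mathcal{V}(\beta).
\]
So the integral in (c) equals $\mathcal{V}(\beta)-\mathcal{V}^*(\beta)$, and (c) follows from (b).
\end{proof}

% ---------------------------------------------------

\subsection{Illustrative Examples}
\label{ssec:ex}

In the following examples $a=\omega_0$, $b=\omega_0+1$, $A=0$, $\alpha=0$, $U=\{-1,1\}$, and $u^\pm\equiv\pm1$. We write $h:=1-q$, so that $\mu(t_k)=hq^k$.

\begin{ex}[The parameter $\delta$ must be restricted]
Let $M$ be invertible, with cyclic vector $v$ and with $q^{-k}M^k$ bounded. Take $g(t_k,u)=uq^{-k}M^kv$. Then $v_k=hM^kv$ and $G_k=M^kG_0(M^k)^T$. Therefore,
\[
v_k^TG_k^{-1}v_k=1-\frac{\det G_{k+1}}{\det G_k}=1-(\det M)^2,
\]
and the Gramian condition holds with $\delta=1-(\det M)^2$. Since $\mathcal{R}=M\mathcal{R}+\{-v_0,v_0\}$, the set $\mathcal{R}$ has Lebesgue measure zero when $\delta>3/4$. When $\delta\le c/2$, Theorem~\ref{thm:relax} shows that $\mathcal{R}$ contains an $n$-dimensional convex body with at least $1-2\delta/c$ times the mean width of $\conv\mathcal{R}$. In particular, the bound on $|\det M|$ in \cite{HS} can be made independent of $n$, as asked in Remark~1.2 of that paper.

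For the $n$ isoperimetric constraints
\[
\int_a^b(t-\omega_0)^{i-1}u(t)\,d_{q,\omega}t=\beta_i,\quad i=1,\ldots,n,
\]
one has $M=\operatorname{diag}(q,\ldots,q^n)$ and $\delta=1-q^{n(n+1)}$. The transition between the two regimes thus takes place when $1-q$ is of order $n^{-2}$.
\end{ex}

\begin{ex}[The depth and the number of classes have optimal order]
Let $q\ge3/4$, and use the maximum norm on $\R^2$. Put $g(t_0,u)=(u,u)$ and, for $j\ge1$,
\[
g(t_{2j-1},u)=(qu,0),\qquad g(t_{2j},u)=(0,u).
\]
The number $v_k^TG_k^{-1}v_k$ equals $1-q^4$ for $k\ge1$, and $2(1-q^4)/(2-q^4)$ for $k=0$. So we may take $\delta=8h$. Moreover, $\Lambda\le2$. With $L:=q^2/(1+q)$,
\[
[-L,L]^2\subseteq\mathcal{R}^*,\qquad
\mathcal{R}\subseteq[-L,L]^2+\{(h,h),(-h,-h)\}.
\]
The point $\beta=(L-h/2,\,-L+h/2)$ is not in $\mathcal{R}$, although $\mathcal{R}^*$ contains the ball about $\beta$ of radius $h/2\ge\delta\Lambda/32$.

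The proof of Theorem~\ref{thm:opt} shows that a partition into $r$ classes with property (a) of Theorem~\ref{thm:relax} makes every point at depth $2\Lambda/r$ reachable. In this example any such partition therefore has $r<64/\delta$.
\end{ex}

\begin{ex}[The relaxation gap has optimal order]
Let $n=1$, $g(t,u)=u$, $f(t_0,u)=0$, and $f(t_k,u)=(-1)^ku$ for $k\ge1$. The relaxed control with mean $0$ at $t_0$ and value $-(-1)^k$ at $t_k$, $k\ge1$, has the least possible cost. Its endpoint is $\beta=hq/(1+q)$. Any ordinary control with this endpoint satisfies
\[
\sum_{k\ge1}hq^k\bigl(u(t_k)+(-1)^k\bigr)=-hu(t_0).
\]
Hence,
\[
\mathcal{L}[u]-\mathcal{V}^*(\beta)=\sum_{k\ge1}hq^k\bigl|u(t_k)+(-1)^k\bigr|\ge h .
\]
Here $\delta=1-q^2\le2h$, $\Lambda=2$, and $\Lambda_0\le2$, and one may take $\rho=1/2$. The gap is thus at least $\delta\Lambda\Lambda_0/(16\rho)$.
\end{ex}

% ---------------------------------------------------

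\subsection{An Application to Autonomous Systems}
\label{ssec:aut}

For autonomous systems, such as the one in \cite[Example~3.4]{MT}, the Gramian condition holds automatically when $q$ is close to $1$ and $\omega_0\in[a,b]$. No rank condition is required.

\begin{thm}
\label{thm:aut}
Let $A$ be constant and let $g=g(u)$. There are $q_0<1$ and $C_0$, depending only on $A$, $g$, $U$, and $b-a$, such that \eqref{sys} satisfies the Gramian condition with $\delta=C_0(1-q)$ whenever $q_0\le q<1$ and $\omega_0\in[a,b]$.
\end{thm}

\begin{proof}
We may assume that $g$ is not constant. Choose $u_i^\pm\in U$ such that the vectors $d_i:=\frac12(g(u_i^+)-g(u_i^-))$, $i=0,\ldots,m-1$, form a basis of the span of $g(U)-g(U)$. At the points $\sigma^j(a)$ and $\sigma^j(b)$ of $\T$, let $u^\pm$ take the values $u_i^\pm$ with $i\equiv j\pmod m$.

Fix $\xi\in\R^n$, an index $i$, and $t=t_k$. Put $\tau:=t-\omega_0$ and $p(s):=(\Phi(b)\Phi(s)^{-1})^T\xi$. Define $z_j\in\R^n$ by its coordinates
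\[
z_j^{(l)}:=\bigl\langle p(\sigma^j(t)),(\tau A)^ld_i\bigr\rangle,\quad l=0,\ldots,n-1 .
\]
The adjoint equation and the Cayley--Hamilton theorem give
\begin{equation}
\label{rec}
z_{j+1}=\bigl(I+(1-q)q^jB_\tau\bigr)z_j,
\end{equation}
where $B_\tau$ is the companion matrix of the characteristic polynomial of $\tau A$. It is continuous in $\tau$, and $(B_\tau z)^{(l)}=z^{(l+1)}$ for $l<n-1$.

We claim that there are $\gamma>0$ and $q_0<1$ such that
\begin{equation}
\label{obs}
(1-q)\sum_{j\in J}q^{2j}\bigl(z_j^{(0)}\bigr)^2\ge\gamma|z_0|^2
\end{equation}
for all $q\in[q_0,1[$, all $|\tau|\le b-a$, all solutions of \eqref{rec}, and all residue classes $J\subseteq\mathbb{N}_0$ modulo $m$. Suppose not. Then the left-hand side tends to zero along a sequence with $q\to1$, $\tau\to\tau_*$, $z_0\to z_*$, $|z_*|=1$, and $J$ fixed. Recurrence \eqref{rec} is Euler's scheme on the mesh $1-q^j$. So $z_j-z(q^j)\to0$ uniformly in $j$, where $z(s):=\exp((1-s)B_{\tau_*})z_*$. The left-hand side of \eqref{obs} then converges to $\frac1m\int_0^1s\,z^{(0)}(s)^2\,ds$. Hence $z^{(0)}\equiv0$. Differentiating $n-1$ times, we find $z_*=0$, which is a contradiction.

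Let $J$ be the class of those $j$ for which the pair $u_i^\pm$ is used at $\sigma^j(t)$. These points have indices at least $k$ in $\T$, and $\mu(\sigma^j(t))=q^j\mu(t)$. By \eqref{obs},
\[
\mu(t)^2\langle p(t),d_i\rangle^2\le\mu(t)^2|z_0|^2
\le\frac{1-q}\gamma\sum_{j\in J}\mu(\sigma^j(t))^2\langle p(\sigma^j(t)),d_i\rangle^2
\le\frac{1-q}\gamma\,\xi^TG_k\xi .
\]
Every difference $g(u)-g(u')$ is a combination of the $d_i$ with uniformly bounded coefficients. Both \eqref{G1} and \eqref{G2} follow.
\end{proof}

For such systems $\Lambda$ stays bounded as $q\to1$. With a fixed bounded $f$, the relaxation gap and the error in the maximum principle are therefore $O(1-q)$ at endpoints of a fixed positive depth in $\mathcal{R}^*$, and the endpoint condition is met exactly.

% ---------------------------------------------------

\section{Conclusion}
\label{sec:conc}

A system with finitely many steps and finitely many control values reaches a finite set. In the Hahn calculus the steps accumulate at $\omega_0$. For state-linear systems satisfying the Gramian condition, we have shown that this recovers Neustadt's theorem up to a loss of order $\delta$, and that this order is optimal. Theorem~\ref{thm:relax} does not require the coefficients to be continuous in time. Its proof uses only the summability of the atoms $\mu(t_k)$, so it applies to other finite purely atomic measures as well.

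The proofs are existential, and the constant $c$ is far too small for numerical use. We do not know the best exponent in Theorem~\ref{thm:tails}. Although the constant in Theorem~\ref{thm:opt} is absolute, the ratio $\Lambda/\rho$ may itself grow with the dimension. We have not decided whether $\mathcal{R}$ always contains a homothetic copy of $\conv\mathcal{R}$ with ratio $1-C\delta$ for an absolute $C$; Theorem~\ref{thm:relax}(b) gives this only for a Minkowski average of convex subsets of $\mathcal{R}$. Systems that are nonlinear in the state are not covered.

% ---------------------------------------------------

\end{document}
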